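# Testing Total Positivity with Monotone Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to decide whether an unknown distribution on $[n]^d$ is multivariate totally positive of order two (MTP₂), or is $\varepsilon$-far in total variation from every such distribution. For every fixed $d\ge2$, we show that the answer is

$$\frac{n^{d/2}}{\varepsilon^2}+\min\Big\{\frac{n}{\varepsilon^{(d+3)/2}},\ \frac{n^d}{\varepsilon^2}\Big\}$$

up to logarithmic factors. For fixed small $\varepsilon$ it is exactly of order $n^{d/2}$, the square root of the domain size. We assume neither smoothness nor any bound on the cell probabilities. The proof treats each binary digit of an observation as a label whose density ratio is monotone. First, we reduce the approximation of these ratios to bivariate marginals. Second, we show that the ratios share a logarithmic budget of variation wherever their two classes overlap. Third, we turn the approximations into pointwise envelopes, which calibrate a weighted chi-squared test.

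## 1 Introduction

Total positivity is a standard model of positive dependence. It is known as affiliation in auction theory (Milgrom and Weber, 1982) and as the lattice condition in statistical physics (Fortuin et al., 1971), and it is widely used as a constraint in graphical models (Fallat et al., 2017). Suppose that an analyst records $d$ bids, each on $n$ price levels, and wants to check this assumption. The assumption consists of inequalities between individual cells of a table with $n^d$ entries. Can it be checked when almost all cells are empty?

Existing approaches leave this question open. Classical tests are calibrated for a fixed table and a growing sample. Optimal finite-sample testers are known for independence and monotonicity, but they first learn the null distribution in chi-squared divergence. That step was unavailable for MTP₂ distributions, which can concentrate near an unknown increasing curve at many scales. To our knowledge, no tester using $o(n^d)$ samples was known, even for $d=2$.

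We start from an idea that Maeda, Shimizu and Matsui (2025) used for causal discovery. If a binary label is a noisy threshold of a feature, the feature's marginal cancels from the ratio of the two class-conditional densities, and what remains is monotone. Their method examines this ratio on the interval where the classes overlap. Under total positivity, every binary digit of an observation is a label with a monotone ratio, and the overlap intervals control how much these ratios can vary.

Our contributions are the following.

- We show that every MTP₂ distribution is approximated to accuracy $\varepsilon$ by $O(n\varepsilon^{-(d-1)/2})$ conditional probabilities (Section 5).
- We construct lower and upper envelopes for such a distribution from data (Section 6.1).
- We determine the sample complexity of testing MTP₂, up to logarithmic factors, for all $n$ and all small $\varepsilon$ (Section 6.3).

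The resulting Ratio Envelope Test is given in Section 7. All proofs are in Appendix A.

## 2 Related Studies

**Tests of total positivity.** Dykstra et al. (1995) study tests involving the likelihood ratio order of two multinomials. Bartolucci and Forcina (2000) test MTP₂ for binary variables, and de Castro and Paarsch (2010) test affiliation on grids. These analyses hold the table size fixed.

**Estimation under total positivity.** Hütter et al. (2020) obtain near-optimal rates for $d=2$ when the probabilities are bounded below. Mösching and Dümbgen (2020) compute a constrained bivariate estimator. These results do not yield a tester. Even an estimate that is accurate in total variation is insufficient, because comparing it with fresh data generally takes nearly as many samples as there are cells (Valiant and Valiant, 2011).

**Testing shape constraints.** The closest work is by Acharya et al. (2015) and Canonne et al. (2018), who treat classes such as monotone and log-concave distributions. Our final statistic is a weighted form of the statistic of Acharya et al. We also adapt the splitting of heavy symbols (Diakonikolas and Kane, 2016), multiscale factorization (Kolaczyk and Nowak, 2004), and one-sided averaging for monotone confidence bands (Dümbgen, 2003).

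**Lower bounds.** Our first lower bound follows Paninski (2008). The second applies the moment-matching technique of Cheng et al. (2023) to a block-diagonal family. Juditsky and Nemirovski (2002) showed earlier that testing a shape constraint can be almost as hard as estimation.

## 3 Preliminaries

Throughout, $d\ge2$ is fixed and $n\ge2$. The constants $c,C>0$ depend only on $d$ and may change between occurrences.

**Definition 1 (Total positivity).** A function $p\ge0$ on a product of finite ordered sets is MTP₂ if $p(x)p(y)\le p(x\wedge y)p(x\vee y)$ for all $x,y$. It is *positive* if it has no zeros.

**Definition 2 (Log density ratio).** For an ordered variable $V$ and a label $Y\in\{0,1\}$ with a positive joint law, let

$$\lambda(x)=\log\frac{\Pr(V=x,Y=1)}{\Pr(V=x,Y=0)}.$$

Write $\operatorname{osc}_A\lambda=\max_A\lambda-\min_A\lambda$. The pair $(V,Y)$ is MTP₂ exactly when $\lambda$ is nondecreasing.

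We use four standard facts (Fortuin et al., 1971; Karlin and Rinott, 1980).

- **(F1)** MTP₂ is preserved by products, marginalization, restriction to a box, and merging consecutive values of a coordinate.
- **(F2)** Under an MTP₂ law, coordinatewise nondecreasing functions have nonnegative covariance.
- **(F3)** Under a positive MTP₂ law, the conditional law of one coordinate given any set of others is stochastically nondecreasing in their values.
- **(F4)** A positive function $f$ on a box is MTP₂ if and only if all cross ratios $f(x)f(x-e_i-e_j)/[f(x-e_i)f(x-e_j)]$, $i\ne j$, are at least one.

## 4 Model

### 4.1 The testing problem

We observe independent samples from an arbitrary distribution $p$ on $[n]^d$. Call $p$ *$\varepsilon$-far* if $\frac12\|p-q\|_1>\varepsilon$ for every MTP₂ distribution $q$. A tester must accept every MTP₂ distribution, and reject every $\varepsilon$-far distribution, with probability at least $2/3$. Let $T(n,\varepsilon)$ be the least sample size for which a tester exists, and put

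$$\Lambda(n,\varepsilon)=\min\{n\varepsilon^{-(d+3)/2},\ n^d\varepsilon^{-2}\}.$$

### 4.2 Refining the alphabet

Let $M=2^L$ satisfy $2n\le M<4n$. Let $h\ge2$ be an integer, and put $N=hM$.

Subtract an independent uniform vector in $[0,1)^d$ from each observation. Using a first sample of size $N-1$, cut each axis $(0,n]$ at the integers and at the order statistics of ranks $2h,4h,\dots,N-2h$. Add further cuts by any fixed rule until each axis has exactly $M$ intervals. A new observation then determines a cell $Z\in[M]^d$, whose law we denote by $P$.

For $0\le\ell<L$, a *row* of level $\ell$ in coordinate $j$ is one of the $2^\ell$ dyadic intervals $I\subseteq[M]$ of length $M2^{-\ell}$. When the level is understood, we write

$$b=2^{-\ell},\qquad m=m_\ell=\lceil(Nb)^{1/(d+3)}\rceil.$$

A row is *heavy* if $P(Z_j\in I)>8b$. Since $Nb=h2^{L-\ell}$, we have $m\ge2$ and, for $0\le a\le d$,

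$$(m/2)^{d+3}\le Nb\le m^{d+3},\qquad \sum_\ell \frac{\log^a m_\ell}{m_\ell^{2}}\le Ch^{-2/(d+3)}\log^a h.\tag{1}$$

**Lemma 1 (Refinement).** *If $p$ is positive and MTP₂, so is $P$. If $p$ is $\varepsilon$-far, so is $P$. For each coordinate and level, the expected total mass of the heavy rows is at most $2/(Nb)$.*

### 4.3 Digits as labels

Reveal the binary digits of $Z_1-1,\dots,Z_d-1$ in turn, most significant first. This gives steps $(\ell,j)$ in lexicographic order.

Before step $(\ell,j)$ we know the level-$\ell$ row $I$ containing $Z_j$. For each $i\ne j$ we also know the dyadic interval containing $Z_i$, at level $\ell+1$ if $i<j$ and at level $\ell$ otherwise. Let $W_i$ be its index, which takes at most $2/b$ values, and let $W=(W_i)_{i\ne j}$.

The step reveals the label $Y\in\{0,1\}$ with $Z_j\in I_Y$, where $I_0<I_1$ are the halves of $I$. Put

$$\eta(I,w)=P(Y=1\mid Z_j\in I,\ W=w).$$

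Then $P(z)$ is the product of $\eta^Y(1-\eta)^{1-Y}$ over all steps.

If $P$ is positive and MTP₂, then so is $(W,Y)$ given $Z_j\in I$. Hence $\eta(I,\cdot)$ is nondecreasing. Equivalently, the density ratio of $W$ between the two labels is monotone.

## 5 Approximation Analysis

We show that $\eta$ is nearly constant on the boxes of a small partition.

### 5.1 Reduction to bivariate density ratios

**Lemma 2 (Bivariate ratios control the error).** *Let $(W,Y)$ have a positive MTP₂ law, with $Y\in\{0,1\}$. Partition the range of each $W_i$ into intervals, and let $K$ be the resulting box containing $W$. Let $\lambda_i$ be the log density ratio of $(W_i,Y)$, and let $\nu_i(A)=\min_y\Pr(W_i\in A,Y=y)$. Then*

$$\mathbb E\big|\Pr(Y=1\mid W)-\Pr(Y=1\mid K)\big|\le8\sum_i\sum_A\nu_i(A)\min\{1,\operatorname{osc}_A\lambda_i\},$$

*where $A$ ranges over the intervals of coordinate $i$.*

### 5.2 Variation on the overlap

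**Lemma 3 (Shared budget).** *Let $(V,U)$ have a positive MTP₂ law, and let $x_0\le x_1$. Let $\mathcal I$ be a family of disjoint intervals in the range of $U$, each split into nonempty intervals $I_0<I_1$. Put*

$$\lambda_I(x)=\log\frac{\Pr(V=x,U\in I_1)}{\Pr(V=x,U\in I_0)}.$$

*Suppose that $0<\alpha\le\beta$ and that every $I\in\mathcal I$ satisfies*

$$\Pr(U\in I)\le\beta,\quad \Pr(V\le x_0,U\in I_1)\ge\alpha,\quad \Pr(V\ge x_1,U\in I_0)\ge\alpha.$$

*Then $\sum_{I\in\mathcal I}\big(\lambda_I(x_1)-\lambda_I(x_0)\big)\le2\log(\beta/\alpha)$.*

The bound is independent of the number of intervals, but it applies only inside the overlap of the two classes. We therefore use full resolution near the ends of each overlap.

### 5.3 Contexts

Fix a step $(\ell,j)$, a row $I$ and a coordinate $i\ne j$. Define

$$F(x)=P(Z_j\in I_1,\ W_i\le x),\qquad G(x)=P(Z_j\in I_0,\ W_i\ge x).$$

Let $\hat F,\hat G$ be their empirical versions from a second sample of size $N$. For $1\le k\le3m$, put

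$$a_k=\min\{x:\hat F(x)\ge bk^2/m^2\},\qquad a'_k=\max\{x:\hat G(x)\ge bk^2/m^2\},$$

with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

Mark every finite $a_k$ and $a'_k$. For $k=1,2,4,\dots$, also mark all values within distance $s_k=\lceil\sqrt{km}\rceil$ of them. Partition the range of $W_i$ into marked singletons and maximal intervals of unmarked values, called *runs*. This partition has at most $Cm$ pieces.

The *context* $K$ of an observation consists of its row $I$ and the pieces containing the $W_i$. Each step has at most $Cm^{d-1}/b$ contexts. By Cauchy–Schwarz and (1),

$$\sum_K\sqrt{P(K)/N}\le C\sqrt{m^{d-1}/(Nb)}\le Cm^{-2}.\tag{2}$$

Write $\eta_K=P(Y=1\mid K)$.

**Lemma 4 (Few contexts suffice).** *If $p$ is positive and MTP₂, then at every step*

$$\mathbb E|\eta(I,W)-\eta_K|\le Cm^{-2}.$$

*The expectation is over the two samples and an independent $Z\sim P$.*

## 6 Sample Complexity

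### 6.1 Properties under total positivity

A tester needs to know where its approximation is inaccurate. Monotonicity supplies this information, because averages to either side of a point bracket the value at that point.

Fix a step and a pair $(I,w)$ with context $K$. Define the events

$$B^+=K\cap\{W\ge w\},\qquad B^-=K\cap\{W\le w\}.$$

In a third sample of size $N$, let $N^\pm$ be the number of observations in $B^\pm$, and let $\bar Y^\pm$ be their mean label. With $t=t_\ell=3d(d+3)\log^2m$, set

$$\eta^\pm=\bar Y^\pm\pm\big(\sqrt{t/N^\pm}+m^{-2}\big),$$

clipped to $[0,1]$. Use $\eta^+=1$ if $N^+=0$, and $\eta^-=0$ if $N^-=0$. If $\eta^->\eta^+$, reset $(\eta^-,\eta^+)$ to $(0,1)$.

Taking products over the steps that reveal $z$, define the envelopes and their relative gap:

$$\underline P(z)=\prod(\eta^-)^Y(1-\eta^+)^{1-Y},\qquad \overline P(z)=\prod(\eta^+)^Y(1-\eta^-)^{1-Y},\qquad g=1-\underline P/\overline P.$$

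For every $p$, we have $\underline P\le\overline P$ and $\sum_z\underline P(z)\le1$. Each level-$\ell$ factor of $\overline P$ is at least $m_\ell^{-2}$.

**Lemma 5 (Envelopes).** *If $p$ is positive and MTP₂, then*

$$\mathbb E\sum_zP(z)g(z)\le Ch^{-2/(d+3)}\log^{d-1}h,\tag{3}$$

$$\mathbb E\sum_z\big(\underline P(z)-P(z)\big)_+\le\frac{2d}h,\qquad \mathbb E\sum_{z:\,P(z)>\overline P(z)}\frac{P(z)^2}{\overline P(z)}\le\frac{2d}h.\tag{4}$$

### 6.2 Properties of the hard instances

Let $r$ be even with $2\le r\le n$, and let $0\le\theta\le r^{-2}$. Place $\lfloor n/r\rfloor$ consecutive cubes of side $r$ along the diagonal of $[n]^d$. Together they contain $D\ge nr^{d-1}/2$ cells.

Define a distribution $p_0$ on these cells by

$$p_0(x)\propto\exp\Big(\theta\sum_{i<j}y_iy_j\Big),$$

where $y\in[r]^d$ is the position of $x$ in its cube. Its nonzero values lie in $[c/D,C/D]$.

Call a cell *special* if all its $y_i$ are even. There are $D/2^d$ special cells. Given numbers $|\xi_x|\le1/2$, let $f_\xi$ equal $p_0(x)(1+\xi_x)$ at special cells and $p_0(x)$ elsewhere.

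**Lemma 6 (A sharp local threshold).** *Let $\tau=1-e^{-\theta}$.*

*(a) If all $|\xi_x|\le\tau$, then $f_\xi$ is MTP₂.*

*(b) If $\xi_x\le-\tau-\beta$ on at least a fraction $\alpha$ of the special cells, where $\alpha,\beta>0$, then $f_\xi/\|f_\xi\|_1$ is $c\alpha\beta$-far.*

### 6.3 Sample complexity theorem

**Theorem 1 (Testing total positivity).** *There is $\varepsilon_0=\varepsilon_0(d)>0$ such that, for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\left(\frac{n^{d/2}}{\varepsilon^2}+\frac{\Lambda(n,\varepsilon)}{\log^{3(d+3)/2}(2n)}\right)\le T(n,\varepsilon)\le C\left(\frac{n^{d/2}}{\varepsilon^2}+\Lambda(n,\varepsilon)\log^{(d-1)(d+3)/2}\frac1\varepsilon\right).$$

Up to logarithmic factors, there are three regimes.

| Accuracy | Samples |
|---|---|
| $\varepsilon\gtrsim n^{-(d-2)/(d-1)}$ | $n^{d/2}/\varepsilon^2$ |
| $n^{-2}\lesssim\varepsilon\lesssim n^{-(d-2)/(d-1)}$ | $n/\varepsilon^{(d+3)/2}$ |
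| $\varepsilon\lesssim n^{-2}$ | $n^d/\varepsilon^2$ |

The bounds match up to constants in two cases. For fixed $\varepsilon\le\varepsilon_0$ and every $d\ge2$, they give $T=\Theta(n^{d/2})$. For $d\ge3$ and any fixed $a<(d-2)/(d-1)$, they give $T=\Theta(n^{d/2}/\varepsilon^2)$ throughout $n^{-a}\le\varepsilon\le\varepsilon_0$.

The same lemmas identify $\Lambda$ as the cost of learning.

**Corollary 1 (Meaning of the second term).** *For $\varepsilon\le\varepsilon_0$, learning an arbitrary MTP₂ distribution on $[n]^d$ to expected total variation error $\varepsilon$ takes $\Theta(\Lambda(n,\varepsilon))$ samples.*

## 7 Method

Put $\gamma=\varepsilon/20$. Choose $h$ so that the bound in (3) is at most $\gamma/100$ and the bounds in (4) are at most $\gamma^2/100$. This is possible with

$$h\le C\varepsilon^{-(d+3)/2}\log^{(d-1)(d+3)/2}(1/\varepsilon).$$

The Ratio Envelope Test has four steps.

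**Step 1: Building contexts.** Refine the alphabet as in Section 4.2, and form the contexts of Section 5.3.

**Step 2: Bracketing the density ratios.** Compute $\underline P$, $\overline P$ and $g$ as in Section 6.1.

**Step 3: Checking the envelopes.** Reject unless both conditions hold:

- **(A)** Some MTP₂ distribution $Q$ on $[M]^d$ satisfies $\|Q-\underline P\|_1\le2\gamma$.
- **(B)** $\sum_z\underline P(z)g(z)\le2\gamma$.

**Step 4: Comparing with fresh data.** Define

$$H=\{z:g(z)\le1/2,\ \underline P(z)\ge\gamma M^{-d}\},\qquad \omega(z)=\frac{\gamma}{\max\{g(z),\gamma\}}.$$

Draw a Poisson number of new observations with mean $N'=1000M^{d/2}/\gamma^2$. If this number exceeds $20N'$, reject without sampling. Otherwise, with cell counts $n_z$, compute

$$\hat\chi=\sum_{z\in H}\omega(z)\frac{(n_z-N'\underline P(z))^2-n_z}{N'^2\,\underline P(z)}.$$

Accept if and only if $\hat\chi\le24\gamma^2$.

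**Remark.** Condition (A) uses no samples, but it is not a convex problem. It can be replaced by one at the cost of a polylogarithmic factor in $h$. Add $\log(200M^d)$ to every $t_\ell$. There are fewer than $M^d$ brackets, so for positive MTP₂ $p$, a union bound gives $\underline P\le P\le\overline P$ everywhere with probability $0.99$. It then suffices to check that $\sum\underline P\ge1-2\gamma$ and that some supermodular $\phi\ge\log\underline P$ has $\sum e^\phi\le1$. Normalizing $e^\phi$ gives the $Q$ required in (A).

## 8 Conclusion

At fixed accuracy, total positivity can be tested from a sample of order the square root of the table size, and no smaller order suffices. At high accuracy, testing costs as much as learning, up to logarithmic factors. Monotone density ratios give both the small approximation and the observable error bounds that the test needs.

The logarithmic gaps in the second term of Theorem 1 remain open. Our constants also grow at least exponentially with $d$, so the theorem does not settle the case of many binary variables.

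## Appendix A: Proofs

### A.1 Proof of Lemma 1

Each refined interval lies inside one unit interval. Thus $P(z)$ equals $p(\pi_1(z_1),\dots,\pi_d(z_d))$, for nondecreasing maps $\pi_i$, times a product of interval lengths. This preserves positivity and MTP₂. Merging cells maps $P$ back to $p$, preserves MTP₂, and cannot increase total variation. This proves the first two claims.

No row is heavy when $\ell\le3$. For $\ell\ge4$, divide the axis at the order statistics whose ranks are multiples of $2Nb$. This gives $1/(2b)$ segments. Each contains at least $Mb$ refined intervals, so a row meets at most two segments. A heavy row therefore has at least half of its mass in segments of mass greater than $4b$.

The mass $u$ of a segment has a Beta law with mean $2b$ and variance at most $2b/N$. When $u>4b$, we have $u\le(u-2b)^2/b$. Hence $\mathbb E[u\mathbf 1\{u>4b\}]\le2/N$. Summing over segments and doubling gives $2/(Nb)$. ∎

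### A.2 Proof of Lemma 2

Call a piece $A$ of coordinate $i$ *steep* if $\operatorname{osc}_A\lambda_i>1$. For either value of $y$, a box $K$ contributes at most $2\Pr(K,Y=y)$ to the left side. The boxes with a steep side therefore contribute at most $2\sum_i\sum_{A\text{ steep}}\nu_i(A)$.

For the other boxes, we refine every non-steep piece into singletons, one binary split at a time. Their contribution is at most the sum of the $L^1$ changes in the conditional mean of $Y$.

**One split.** Split an interval $J$ of coordinate $i$ into $J_0<J_1$, and let $\zeta=\mathbf 1\{W_i\in J_1\}$. The change is

$$2\sum_B\Pr(B)\,|\operatorname{Cov}(Y,\zeta\mid B)|,$$

where $B$ ranges over the current boxes with $i$-th side $J$. Each covariance is nonnegative by (F1) and (F2).

Given $W_i\in J$, the index of the box has an MTP₂ law. Both $\mathbb E[Y\mid B]$ and $\mathbb E[\zeta\mid B]$ are nondecreasing in this index by (F3), so their covariance is nonnegative. By the law of total covariance, the change is at most

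$$2\Pr(W_i\in J)\operatorname{Cov}(Y,\zeta\mid W_i\in J)=2\,\frac{p_{00}p_{11}-p_{01}p_{10}}{\Pr(W_i\in J)},$$

where $p_{uy}=\Pr(W_i\in J_u,Y=y)$.

Each ratio $p_{u1}/p_{u0}$ is a weighted average of values of $e^{\lambda_i}$ on $J$. Using $1-e^{-x}\le x$, the change is therefore at most

$$2\min\{p_{00},p_{11}\}\log\frac{p_{00}p_{11}}{p_{01}p_{10}}\le2\Pr(W_i\in J,Y=y)\operatorname{osc}_J\lambda_i\tag{5}$$

for either value of $y$.

**Choice of splits.** For a non-steep piece $A$, choose $y$ attaining $\nu_i(A)$, and give $x\in A$ the weight $\Pr(W_i=x,Y=y)$. In each round, divide every remaining non-singleton interval into a weighted median and the parts on its two sides. This takes at most two binary splits per interval, and each side has at most half the weight.

The intervals treated in round $k=0,1,\dots$ are disjoint and have weight at most $2^{-k}\nu_i(A)$. Since $\lambda_i$ is monotone, their oscillations sum to at most $\operatorname{osc}_A\lambda_i$. By (5), the total change is at most

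$$\sum_{k\ge0}4\cdot2^{-k}\nu_i(A)\operatorname{osc}_A\lambda_i=8\nu_i(A)\operatorname{osc}_A\lambda_i.\qquad∎$$

### A.3 Proof of Lemma 3

Assume that $\mathcal I$ is nonempty. For an interval $J$, put

$$\varphi(J)=\log\frac{\Pr(V=x_1,U\in J)}{\Pr(V=x_0,U\in J)}.$$

By total positivity, $\varphi$ is nondecreasing along disjoint ordered intervals. The sum in the lemma equals $\sum_I(\varphi(I_1)-\varphi(I_0))$. It is therefore at most $\varphi(J^+)-\varphi(J^-)$, where $J^+$ is the upper part of the highest interval and $J^-$ is the lower part of the lowest.

This difference equals $\log(\rho(x_1)/\rho(x_0))$ for the nondecreasing ratio

$$\rho(x)=\frac{\Pr(V=x,U\in J^+)}{\Pr(V=x,U\in J^-)}.$$

Monotonicity gives

$$\rho(x_0)\ge\frac{\Pr(V\le x_0,U\in J^+)}{\Pr(V\le x_0,U\in J^-)}\ge\frac\alpha\beta,\qquad \rho(x_1)\le\frac{\Pr(V\ge x_1,U\in J^+)}{\Pr(V\ge x_1,U\in J^-)}\le\frac\beta\alpha.\qquad∎$$

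### A.4 Proof of Lemma 4

**Step 1: Removing bad rows.** Call a row *good* if it is not heavy and, for every $i\ne j$, both $\|\hat F-F\|_\infty$ and $\|\hat G-G\|_\infty$ are at most $b/(2m^2)$.

Condition on the refinement and fix a non-heavy row. Put $\delta=b/(4m^2)$, and group the arguments of $F$ by $\lfloor F(x)/\delta\rfloor$. There are at most $Cm^2$ groups. By monotonicity, an error of at most $\delta$ at both ends of every group implies a uniform error of at most $2\delta$. The same holds for $G$.

All the relevant events have probability at most $8b$. By Bernstein's inequality and (1), the row fails to be good with probability at most

$$Cm^2e^{-cNb/m^4}\le Cm^2e^{-cm}\le Cm^{-2}.$$

Together with Lemma 1, this bounds the expected mass of the rows that are not good by $Cm^{-2}$.

Apply Lemma 2 within each good row, and multiply by the mass of that row. Singletons have zero oscillation. It thus suffices to prove, for each $i\ne j$, that

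$$\sum_{I\text{ good}}\ \sum_{A\text{ run}}\nu_I(A)\min\{1,\operatorname{osc}_A\lambda_I\}\le Cm^{-2}.\tag{6}$$

Here $\nu_I(A)=\min_yP(Z_j\in I_y,W_i\in A)$, and $\lambda_I$ is as in Lemma 3 with $(V,U)=(W_i,Z_j)$.

**Step 2: The mass of a run.** For a run $A$ in a good row, let

$$u=\#\{k:a_k<\min A\},\qquad v=\#\{k:a'_k>\max A\}.$$

Both are less than $3m$, because $\hat F,\hat G<9b$. The run contains no $a_k$, so

$$\hat F(\max A)<b(u+1)^2/m^2,\qquad \hat F(\min A-1)\ge bu^2/m^2.$$

Hence $P(Z_j\in I_1,W_i\in A)\le2b(u+1)/m^2$. The symmetric argument for $G$ yields

$$\nu_I(A)\le2b(\min\{u,v\}+1)/m^2.\tag{7}$$

The runs with $u=0$ lie to the left of $a_1$, so their values of $\nu_I$ sum to at most $3b/(2m^2)$. The same bound holds for the runs with $v=0$. Over all $1/b$ rows, these runs contribute at most $3/m^2$ to (6).

**Step 3: The remaining runs.** Fix a power of two $k<3m$, and consider the runs with $k\le\min\{u,v\}<2k$. By (7), each has $\nu_I(A)\le4bk/m^2$. By the marking rule,

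$$a_k+s_k<\min A\le\max A<a'_k-s_k.\tag{8}$$

If any such run exists, the range of $W_i$ has more than $s_k$ and at most $2/b$ values. Cover this range by at most $4/(bs_k)$ windows $[x_0,x_1]$ with $x_1-x_0\le s_k$, consecutive windows sharing an endpoint. Use the same windows for all rows.

The oscillation of $\lambda_I$ on a run is the sum of its nonnegative increments over adjacent pairs. If one of these pairs lies in $[x_0,x_1]$, then (8) gives $a_k\le x_0$ and $x_1\le a'_k$. For that row, both $F(x_0)$ and $G(x_1)$ are at least $bk^2/(2m^2)$.

Apply Lemma 3 to all such rows, with $\alpha=bk^2/(2m^2)$ and $\beta=8b$. Their increments in this window sum to at most $4\log(4m/k)$. The contribution of these runs to (6) is therefore at most

$$\frac{4bk}{m^2}\cdot\frac4{bs_k}\cdot4\log\frac{4m}k\le\frac{64}{m^2}\sqrt{\frac km}\,\log\frac{4m}k.$$

The sum over powers of two $k<3m$ is at most $Cm^{-2}$. This proves (6). ∎

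### A.5 Proof of Lemma 5

**Step 1: Coverage.** Condition on the first two samples. Monotonicity of $\eta(I,\cdot)$ gives

$$P(Y=1\mid B^-)\le\eta(I,w)\le P(Y=1\mid B^+).$$

Apply Hoeffding's inequality conditionally on $N^+$, and then on $N^-$. For each fixed $(I,w)$, with probability at least $1-2e^{-2t}$, no reset occurs and $\eta^-\le\eta\le\eta^+$. We call the bracket *valid* in that case. By the choice of $t$ and (1),

$$e^{-t_\ell}\le m_\ell^{-(d+3)}\le\frac1{h2^{L-\ell}},\qquad\sum_\ell e^{-t_\ell}\le\frac1h.\tag{9}$$

**Step 2: One-sided boxes are rarely small.** Fix a context $K$, and let $S(w)=P(W\ge w\mid K)$. Generate $W$ given $K$ by successive conditional quantiles, as $W=\Phi(U)$ with $U$ uniform on $(0,1)^{d-1}$. By (F3), $\Phi$ is nondecreasing. Therefore $S(\Phi(u))\ge\prod_i(1-u_i)$, and

$$\mathbb E[S(W)^{a-1}\mid K]\le a^{-(d-1)}\qquad(0<a\le1).\tag{10}$$

Put $\sigma=m^{-4}$. Taking $a=1/2$ and using Markov's inequality gives $P(S<\sigma\mid K)\le Cm^{-2}$. Taking $a=1/(4\log m)$ gives

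$$\mathbb E[S^{-1}\mathbf 1\{S\ge\sigma\}\mid K]\le\sigma^{-a}a^{-(d-1)}\le C\log^{d-1}m.$$

**Step 3: Width of a bracket.** For each $w$ in $K$,

$$|P(Y=1\mid B^+)-\eta_K|\le\min\left\{1,\ \frac{\mathbb E[\,|\eta-\eta_K|\mid K]}{S(w)}\right\}.$$

Average over $W$, $K$ and the first two samples. By Step 2 and Lemma 4, the result is at most $Cm^{-2}\log^{d-1}m$.

The count $N^+$ is binomial, so $\mathbb E(1+N^+)^{-1}\le1/(NP(K)S(w))$. Before any reset, it follows that

$$\mathbb E|\eta^+-P(Y=1\mid B^+)|\le m^{-2}+C\sqrt{\frac{t}{NP(K)S(w)}}.$$

By (10) with $a=1/2$, and by (2), the average of this bound is at most $Cm^{-2}\log m$.

The same arguments apply to $\eta^-$, and resets contribute at most $2e^{-2t}$. Hence

$$\mathbb E(\eta^+-\eta^-)\le Cm^{-2}\log^{d-1}m.\tag{11}$$

**Step 4: Multiplying the brackets.** Write $P_s,\underline P_s,\overline P_s$ for the factors at step $s$. Then

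$$g\le\sum_s(1-\underline P_s/\overline P_s),\qquad 1-\underline P_s/\overline P_s=(\eta^+-\eta^-)/\overline P_s.$$

For a valid bracket, $P_s\le\overline P_s$ for both labels. The average of the $s$-th term over $Y$ is then at most $2(\eta^+-\eta^-)$. For an invalid bracket it is at most one. Now (1), (9) and (11) give (3).

For the first bound in (4), telescope the difference $\prod_s\underline P_s-\prod_s\min\{\underline P_s,P_s\}$ to obtain

$$(\underline P-P)_+\le\sum_s\Big(\prod_{s'<s}P_{s'}\Big)(\underline P_s-P_s)_+\Big(\prod_{s'>s}\underline P_{s'}\Big).$$

Sum over the digits, starting with the last. The later factors sum to at most one. The middle factor sums to zero for a valid bracket, and to at most one otherwise. The expectation is thus at most $\sum_\ell2de^{-2t_\ell}\le2d/h$.

Finally, if $P(z)>\overline P(z)$, some bracket along $z$ is invalid. If the first one has level $\ell$, then

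$$P(z)/\overline P(z)\le m_\ell^{2d(L-\ell)}\le e^{t_\ell}.$$

Here we used that $m_\ell$ is nonincreasing in $\ell$, and that $L-\ell\le(d+3)\log_2m_\ell$ by (1). For fixed $z$, this case has probability at most $2de^{-2t_\ell}$. Multiplying by $P(z)$, summing over $z$ and $\ell$, and applying (9) proves the second bound. ∎

### A.6 Proof of Lemma 6

**(a)** Points in different cubes are comparable, so it suffices to check each cube. Every cross ratio of $p_0$ in (F4) equals $e^\theta$ and involves at most one special cell. If $|\xi_x|\le\tau$, then $|\log(1+\xi_x)|\le\theta$. All cross ratios therefore remain at least one.

**(b)** Let $\xi_x\le-\tau-\beta$, which forces $\beta\le1/2$. On the square $\{x,x-e_1,x-e_2,x-e_1-e_2\}$, the cross ratio of $f_\xi$ is $e^\theta(1+\xi_x)\le1-\beta$. Moreover,

$$(1-\beta)\left(\frac{1+\beta/8}{1-\beta/8}\right)^2<1.$$

So every MTP₂ function differs from $f_\xi$ by a relative amount greater than $\beta/8$ on some cell of this square. The absolute difference there is at least $c\beta/D$.

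The squares of distinct special cells are disjoint. Hence $f_\xi$ has $\ell_1$ distance at least $c\alpha\beta$ from every MTP₂ function. The claim follows because MTP₂ is invariant under scaling and $\|f_\xi\|_1\le3/2$. ∎

### A.7 Proof of Theorem 1: upper bound

The empirical distribution of $Cn^d/\varepsilon^2$ observations is within $\varepsilon/3$ of $p$ with probability $2/3$. Checking its distance to the MTP₂ class gives a tester of that size. The Ratio Envelope Test uses at most $C(nh+n^{d/2}/\varepsilon^2)$ observations, so it remains to prove that it is correct.

Put $\chi=\sum_H\omega(P-\underline P)^2/\underline P$.

**Step 1: The null case.** We may assume that $p$ is positive. Indeed, for $0<u<1$, the distributions

$$p_u(y)\propto\sum_xp(x)u^{\|x-y\|_1}$$

are positive, are MTP₂ by (F1), and converge to $p$ as $u\to0$. The acceptance probability is continuous in $p$.

By Lemma 5 and Markov's inequality, with probability at least $0.97$,

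$$\sum Pg\le\gamma,\qquad\sum(\underline P-P)_+\le\gamma^2,\qquad\sum_{P>\overline P}P^2/\overline P\le\gamma^2.$$

Assume these bounds. Where $P\le\overline P$, we have $P-\underline P\le Pg$. Elsewhere, $P\le P^2/\overline P$. Hence $\|P-\underline P\|_1\le\gamma+2\gamma^2\le2\gamma$, and (A) holds with $Q=P$. Also $\sum\underline Pg\le\gamma+\gamma^2$, so (B) holds.

On $H$ we have $\overline P\le2\underline P$. The cells of $H$ contribute to $\chi$ as follows.

- If $\underline P\le P\le\overline P$, then $P-\underline P\le2\underline Pg$. Since $\omega g\le\gamma$, these cells contribute at most $4\gamma\sum\underline Pg\le8\gamma^2$.
- The cells with $P<\underline P$ contribute at most $\sum(\underline P-P)_+\le\gamma^2$.
- The cells with $P>\overline P$ contribute at most $2\sum_{P>\overline P}P^2/\overline P\le2\gamma^2$.

Thus $\chi\le11\gamma^2$.

**Step 2: The far case.** Suppose that $p$ is $\varepsilon$-far and that (A) and (B) hold. Lemma 1 and (A) give $\|P-\underline P\|_1\ge38\gamma$. By (B) and the definition of $H$, we have $\underline P(H^c)\le5\gamma$. Then (A) gives $\underline P(H)\ge1-7\gamma$.

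Let $\Delta=\sum_H|P-\underline P|$. Since $P(H^c)\le7\gamma+\Delta$, we have $\|P-\underline P\|_1\le2\Delta+12\gamma$, so $\Delta\ge13\gamma$. By Cauchy–Schwarz and (B),

$$\Delta^2\le\chi\sum_H\underline P/\omega\le3\chi.$$

Thus $\chi\ge48\gamma^2$.

**Step 3: Concentration.** Condition on the first three samples, and ignore the cap on the Poisson sample size. The counts $n_z$ are independent Poisson variables, so $\mathbb E\hat\chi=\chi$ and

$$\operatorname{Var}\hat\chi=\sum_H\omega^2\left(\frac{2P^2}{N'^2\underline P^2}+\frac{4P(P-\underline P)^2}{N'\underline P^2}\right)\le\frac{2\Xi}{N'^2}+\frac{4\chi\sqrt\Xi}{N'},$$

where $\Xi=\sum_H\omega^2P^2/\underline P^2$. Let $\chi_*=\max\{\chi,\gamma^2\}$. Since $\omega\le1$ and $\underline P\ge\gamma M^{-d}$ on $H$,

$$\Xi\le2M^d(1+\chi/\gamma)\le4M^d\chi_*^2/\gamma^4.$$

It follows that $\operatorname{Var}\hat\chi\le0.01\chi_*^2$.

In either case above, an error requires $|\hat\chi-\chi|\ge\chi_*/2$, which has probability at most $0.04$. The cap is exceeded with probability at most $0.05$. The total error probability is at most $0.12$. ∎

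### A.8 Proof of Theorem 1: lower bound

**Reduction to Poisson counts.** Repeat an optimal tester a constant number of times to reduce its error to $0.01$. Suppose that we observe independent Poisson counts with means $N_1f_\xi(x)$, where $N_1=CT(n,\varepsilon)$. Given their total, the counts form a sample from $f_\xi/\|f_\xi\|_1$. Since $\|f_\xi\|_1\ge1/2$, the total suffices to run the repeated tester with probability $0.99$.

Consider two priors on $\xi$. Suppose that the first always gives an MTP₂ distribution, and the second gives an $\varepsilon$-far distribution with probability at least $1/2$. Then the two laws of the counts must have total variation distance at least $0.4$.

Let $\pi_\mu$ be the Poisson mass function with mean $\mu$. The identity $\sum_y\pi_{\mu(1+u)}(y)\pi_{\mu(1+v)}(y)/\pi_\mu(y)=e^{\mu uv}$ gives, for random $\xi,\xi'\in[-1/2,1/2]$,

$$\sum_y\frac{\big(\mathbb E\pi_{\mu(1+\xi)}(y)-\mathbb E\pi_{\mu(1+\xi')}(y)\big)^2}{\pi_\mu(y)}=\sum_{a\ge1}\frac{\mu^a}{a!}\big(\mathbb E\xi^a-\mathbb E\xi'^a\big)^2.\tag{12}$$

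**The first term.** Take $r=2\lfloor n/2\rfloor$ and $\theta=0$, so that $D\ge cn^d$. Under the first prior, let $\xi=0$. Under the second, let the $\xi_x$ be independent and uniform on $\{-\beta,\beta\}$, where $\beta=C\varepsilon\le1/2$.

With probability at least $1/2$, at least half of these values are negative. Lemma 6(b) then gives an $\varepsilon$-far distribution. By (12) and independence, one plus the chi-squared divergence between the two laws of the counts is

$$\cosh(N_1\beta^2/D)^{D/2^d}\le\exp(N_1^2\beta^4/D).$$

Hence $N_1\ge c\sqrt D/\beta^2$, and $T\ge cn^{d/2}/\varepsilon^2$.

**The second term.** Let $k$ be the least even integer with $2^{k/2}\ge10n^d$. Put $\theta=C_1k^3\varepsilon$ for a large constant $C_1$.

Two cases already follow from the first term. If $n<32k$, then $n$ is bounded in terms of $d$, so $\Lambda\le C/\varepsilon^2$. If $\theta>1/4$, then $\Lambda/k^{3(d+3)/2}\le Cn$.

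Otherwise, let $r$ be the largest even integer at most $\min\{n,\theta^{-1/2}\}$. Independently at each special cell, set

$$\xi_x=-\tau\,\frac{\cos\psi_x}{\cos(\pi/k)}.$$

Under the first prior, $\psi_x$ is uniform on the odd multiples of $\pi/k$ in $[0,2\pi)$. Under the second, it is uniform on the even multiples. In both cases $|\xi_x|\le2\theta\le1/2$.

The priors have equal moments of every order $a<k$. This is because $\cos^a$ is a trigonometric polynomial of degree less than $k$, whose average over any $k$ equally spaced angles is its constant term.

Under the first prior, $|\xi_x|\le\tau$ because $k$ is even, so Lemma 6(a) applies. Under the second, with probability $1/k$,

$$\xi_x=-\tau/\cos(\pi/k)\le-\tau-\theta/k^2.$$

There are at least $n/4\ge8k$ special cells. By Chebyshev's inequality, with probability at least $1/2$, at least a fraction $1/(2k)$ of them take this value. Lemma 6(b) then gives distance greater than $c\theta/k^3$, which is at least $\varepsilon$ when $C_1$ is large.

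Suppose that $N_1\le cD/\theta^2$ for a small constant $c$. Then every $\mu=N_1p_0(x)$ satisfies $4\mu\theta^2\le1/2$, and (12) is at most

$$4\sum_{a\ge k}2^{-a}/a!\le2^{-k}.$$

By Cauchy–Schwarz, the two laws of each count differ by at most $2^{-k/2}$ in total variation. The joint laws therefore differ by at most $n^d2^{-k/2}\le0.1$, a contradiction. We conclude that

$$T\ge\frac{cD}{\theta^2}\ge\frac{cn\min\{n,\theta^{-1/2}\}^{d-1}}{\theta^2}\ge\frac{c\Lambda(n,\varepsilon)}{k^{3(d+3)/2}}.$$

Since $k\le C\log(2n)$, this completes the proof. ∎

### A.9 Proof of Corollary 1

**Upper bound.** As in Appendix A.7, assume that $p$ is positive. Estimate each $\eta_K$ by the mean label $\hat\eta_K$ in the third sample, using $1/2$ for empty contexts. Let $\hat P$ be the product of these conditional probabilities. Coupling $P$ and $\hat P$ one digit at a time gives

$$\tfrac12\|P-\hat P\|_1\le\sum_{\text{steps}}\mathbb E_P|\eta-\hat\eta_K|.$$

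We have $\mathbb E|\hat\eta_K-\eta_K|\le C/\sqrt{NP(K)}$. By Lemma 4, (2) and (1), the expected total error is at most $Ch^{-2/(d+3)}$. Take $h=\lceil C\varepsilon^{-(d+3)/2}\rceil$ and merge the refined cells. This gives the first bound in $\Lambda$, and the empirical distribution gives the second.

**Lower bound.** Take $\theta=C\varepsilon\le1/4$, and let $r$ be the largest even integer at most $\min\{n,\theta^{-1/2}\}$. Pair the $D$ cells supporting $p_0$. In each pair, move mass $c_1\theta/D$ in one of the two directions. For small $c_1$, each log probability changes by at most $\theta/4$, so all these distributions are MTP₂ by (F4).

Reversing one direction changes the distribution only on that pair. The change is $4c_1\theta/D$ in $\ell_1$ distance and at most $C\theta^2/D$ in squared Hellinger distance. With at most $cD/\theta^2$ observations, the two sample laws are within $1/2$ in total variation.

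Assouad's lemma (Yu, 1997) then bounds the worst-case expected $\ell_1$ error below by one quarter of the sum of these $\ell_1$ changes, namely $c_1\theta/2$. This exceeds $2\varepsilon$ for a suitable constant in $\theta$. Finally, $D/\theta^2\ge c\Lambda(n,\varepsilon)$. ∎
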